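# A short proof of the detectability limit for higher-order interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group interaction can be reconstructed from pairwise data only if the edges it produces carry enough information to single it out. Zang, Zhang, and Kirkley showed that for one interaction among $s$ of $N$ nodes the required amount is $\ln\binom Ns$ at leading order, and that a likelihood scan and a minimum description length criterion both reach this limit. Here we give a shorter proof of their full theorem. Impossibility follows from one application of Jensen's inequality. Recovery follows from one conditional Markov bound, raised to a fractional power and summed by the binomial theorem. Under the original hypotheses, the argument also shows that both estimators return the planted set exactly, except with probability exponentially small in $s$.

## I. Introduction

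When a system with group interactions is recorded as a network, each group appears as a set of nodes with unusually many internal edges. A random background also contains dense sets, so there is a limit to which groups can be found. Zang, Zhang, and Kirkley [1] located this limit for a single interaction and proved that their minimum description length (MDL) criterion attains it. This result, Propositions 1 and 2 of Ref. [1], is the theorem we prove.

The closest earlier work is that of Hajek, Wu, and Xu [2], surveyed in Ref. [3]. They found sharp thresholds for weak and exact recovery of a hidden community, under a regularity assumption that excludes a vanishing background density at fixed internal density. Hou and Liu [4], extending Ref. [5], treat a broad class of sparse hidden graphs using Rényi divergences of order close to one. The weak recovery proofs in Refs. [1, 2, 4] share a plan. They place an intermediate level between signal and background, bound the deviations on either side of it separately, and sum both bounds over distances beyond a cutoff. Their converses combine data processing with an estimate of the volume of a Hamming ball or of the entropy of the errors.

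Two classical ideas let us avoid these steps. The first is Gallager's device of raising a conditional union bound to a power smaller than one before averaging it [6]. Atia and Saligrama [7] applied it to group testing, sorting competing sets by their overlap with the truth. The second is to weight errors exponentially instead of counting them. It underlies Shannon's lower bound in rate–distortion theory [8] and the change-of-measure forms of Fano's inequality [9, 10].

Here we show that these ideas reduce each direction of the theorem to a sum that the binomial theorem evaluates exactly. Neither idea is new, and our contribution is the resulting proof. Section II states the theorem and deduces the MDL result from the result for the scan. Section III proves the latter together with the converse, and Sec. IV compares the argument with the original.

## II. Detectability of a single interaction

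### A. Setting

We use natural logarithms. Changing from bits to nats affects neither the hypotheses nor the estimators.

Let $V$ be a set of $N$ nodes, and call its subsets of size $s$ *candidates*. We take $N\to\infty$ with $s\to\infty$ and $s=o(N)$, and write

$$
\ell=\ln\binom Ns,\qquad b=\ln\frac Ns,\qquad\text{so that}\qquad \ell\ge sb,\quad b\to\infty. \tag{1}
$$

The densities $0<\rho<c<1$ may depend on $N$. The graph $G$ has independent edge indicators $Y_{ij}$, drawn from one of two models.

- Under $\mathbb P_0$, all pairs are *background pairs*, with edge probability $\rho$.
- Under $\mathbb P_S$, the $P_s=\binom s2$ pairs inside the candidate $S$ are *planted pairs*, with edge probability $c$. The others are background pairs.

Let $D=D_{\rm KL}(c\Vert\rho)$ be the Bernoulli Kullback–Leibler divergence, and put $I_s=P_sD$. An estimator $\hat S$ outputs a candidate or $\varnothing$. It is *reliable* if

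$$
\mathbb P_0(\hat S\ne\varnothing)\to0
\qquad\text{and}\qquad
\max_S\frac{\mathbb E_S|\hat S\triangle S|}{s}\to0. \tag{2}
$$

Since $|\hat S\triangle S|\le2s$, the second condition holds whenever $\max_S\mathbb P_S(\hat S\neq S)\to0$.

The log-likelihood ratio of one pair is

$$
X_{ij}=\beta Y_{ij}-\gamma,\qquad
\beta=\ln\frac{c(1-\rho)}{\rho(1-c)}>0,\qquad
\gamma=\ln\frac{1-\rho}{1-c}. \tag{3}
$$

Direct substitution gives

$$
\begin{aligned}
&\mathbb E\,e^{X_{ij}}=1 &&\text{on a background pair},\\
&\mathbb E\,e^{-X_{ij}}=1,\quad \mathbb E\,X_{ij}=c\beta-\gamma=D &&\text{on a planted pair}.
\end{aligned} \tag{4}
$$

For any $A\subseteq V$, let $\Lambda_A$ be the sum of $X_{ij}$ over the pairs inside $A$. For a candidate $T$ we have $e^{\Lambda_T}=\mathbb P_T(G)/\mathbb P_0(G)$, and $\Lambda_T$ increases strictly with the number of edges inside $T$.

Besides the inequalities of Markov and Jensen, we use three textbook facts [11].

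- *Hoeffding's lemma.* If $X$ takes values in an interval of length $\beta$, then $\mathbb E\,e^{-rX}\le\exp(-r\,\mathbb EX+r^2\beta^2/8)$ for all real $r$.
- *Pinsker's inequality.* $D_{\rm KL}(c\Vert\rho)\ge2(c-\rho)^2$.
- *Chernoff's bound.* If $Z\sim\mathrm{Binomial}(n,\rho)$, then $e^{-nD_{\rm KL}(a\Vert\rho)}$ bounds $\mathbb P(Z\ge na)$ for $a\in[\rho,1]$ and $\mathbb P(Z\le na)$ for $a\in[0,\rho]$.

### B. The limit and the likelihood scan

The *thresholded likelihood scan* outputs a candidate maximizing $\Lambda_T$ if the maximum exceeds $t_N=(1+\epsilon/2)\ell$, and outputs $\varnothing$ otherwise. It therefore returns exactly $S$ on the event

$$
\mathcal G_S=\{\Lambda_S>t_N,\ \text{and}\ \Lambda_S>\Lambda_T\ \text{for every candidate}\ T\ne S\}. \tag{5}
$$

**Proposition 1.** Fix $\epsilon>0$.

(a) If $I_s<(1-\epsilon)\ell$, every estimator has $\max_S\mathbb E_S|\hat S\triangle S|/s\ge\epsilon-1/b$. In particular, none is reliable.

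(b) Suppose that $I_s>(1+\epsilon)\ell$ and that $c$, $1-c$, and $c-\rho$ are at least a constant $\delta>0$. Then the scan is reliable, and $\mathbb P_S(\mathcal G_S)\ge1-e^{-\Omega(s)}$ uniformly in $S$.

*Outline of (a).* Give each set the weight $s/N$ for every node on which it disagrees with the estimate. The weights total at most $e^s$, which is negligible on the scale of $\binom Ns$. Jensen's inequality turns this into a lower bound on the expected number of errors.

*Outline of (b).* Reveal the graph inside $S$, and group the competing candidates by their intersection $A$ with $S$. The probability that some member of a group scores at least as high as $S$ is at most $N^{|S\setminus A|}e^{\Lambda_A-\Lambda_S}$. The mean of this bound is too large to be useful, but the mean of a small power of it decays geometrically in $|S\setminus A|$.

### C. The MDL criterion

Let $\tilde p_T$ be the fraction of the pairs inside a candidate $T$ that are edges. Reference [1] defines

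$$
\operatorname{gain}(T)=P_sD_{\rm KL}(\tilde p_T\Vert\rho),\qquad
L_{\rm model}(s)=\ell+\ln\frac{s(s-1)(N-1)}{N}. \tag{6}
$$

Call $T$ *admissible* if $\tilde p_T>\rho$ and $\operatorname{gain}(T)>L_{\rm model}(s)$. The MDL criterion outputs an admissible candidate of largest gain, or $\varnothing$ if there is none. It does not use $c$.

**Proposition 2.** Under the hypotheses of Proposition 1(b), the MDL criterion is reliable. It returns exactly $S$ with $\mathbb P_S$-probability at least $1-e^{-\Omega(s)}$.

We check the two requirements of Eq. (2) in turn.

*False detection.* Admissibility depends only on $\tilde p_T$. If no attainable density is admissible, the output is always empty. Otherwise, let $a$ be the smallest one that is. Chernoff's bound and a union bound give

$$
\mathbb P_0(\hat S\ne\varnothing)\le e^{\ell-P_sD_{\rm KL}(a\Vert\rho)}\le e^{\ell-L_{\rm model}(s)}=\frac{N}{s(s-1)(N-1)}\to0. \tag{7}
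$$

*Localization.* By Proposition 1(b), it suffices to show that the output is $S$ on $\mathcal G_S$. On this event, for large $N$,

$$
\operatorname{gain}(S)=\Lambda_S+P_sD_{\rm KL}(\tilde p_S\Vert c)\ge\Lambda_S>t_N\ge\ell+2\ln s\ge L_{\rm model}(s).
$$

Also $\tilde p_S>\rho$, since otherwise $\Lambda_S\le P_s(\beta\rho-\gamma)=-P_sD_{\rm KL}(\rho\Vert c)<0$. Thus $S$ is admissible. It has more edges than any other candidate, and the gain is strictly increasing at densities above $\rho$, so the output is $S$. ∎

(One could instead rank all candidates by gain and test only the winner for admissibility. Equation (7) still holds, and the outcome can change only if some $T$ with $\tilde p_T<\rho$ has gain above $L_{\rm model}(s)$. Every edge probability under $\mathbb P_S$ is at least $\rho$, so the lower-tail Chernoff bound gives this event probability at most $e^{\ell-L_{\rm model}(s)}$. This version is therefore reliable too.)

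## III. Proof of Proposition 1

### Part (a)

For every $T\subseteq V$, the binomial theorem gives

$$
\sum_{S\subseteq V}e^{-b|T\triangle S|}=\Bigl(1+\frac sN\Bigr)^N\le e^s. \tag{8}
$$

Draw $S$ uniformly from the $e^\ell$ candidates, and then draw $G$ from $\mathbb P_S$. Since $e^{-\Lambda_S}\mathbb P_S(G)=\mathbb P_0(G)$, any estimator, randomized or not, satisfies

$$
\mathbb E\,e^{-\Lambda_S-b|\hat S\triangle S|}
=e^{-\ell}\,\mathbb E_0\sum_{|S|=s}e^{-b|\hat S\triangle S|}\le e^{s-\ell}. \tag{9}
$$

As $\mathbb E\Lambda_S=I_s$, Jensen's inequality yields $I_s+b\,\mathbb E|\hat S\triangle S|\ge\ell-s$. Using $\ell-I_s>\epsilon\ell\ge\epsilon sb$, we obtain

$$
\frac{\mathbb E|\hat S\triangle S|}{s}\ge\epsilon-\frac1b .
$$

The maximum over $S$ is at least this average. ∎

### Part (b)

**Step 1 (false detection).** Each candidate has $\mathbb E_0e^{\Lambda_T}=1$. By Markov's inequality and a union bound, $\mathbb P_0(\hat S\ne\varnothing)\le e^{\ell-t_N}=e^{-\epsilon\ell/2}\to0$.

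**Step 2 (a fractional moment).** Let $u=I_s/s=(s-1)D/2$ be the information per node, and set

$$
\eta=\frac{\epsilon}{4(1+\epsilon)},\qquad r=\frac{8\eta D}{\beta^2},\qquad x=e^{-\eta ru}.
$$

The hypothesis on $I_s$ reads $\ell<(1-4\eta)su$. For large $N$, it gives

$$
t_N\le(1-2\eta)su,\qquad \ln N\le(1-2\eta)u. \tag{10}
$$

The first inequality holds because $(1+\epsilon/2)(1-4\eta)=1-2\eta$. For the second, $\ln N\le\ell/s+\ln s$ by Eq. (1), and $\ln s=o(u)$ because Pinsker's inequality gives $u\ge\delta^2(s-1)$.

On a planted pair, Hoeffding's lemma gives

$$
\mathbb E\,e^{-rX_{ij}}\le e^{-(1-\eta)rD}. \tag{11}
$$

At exponent one, the same lemma and Eq. (4) give $D\le\beta^2/8$, so $0<r\le\eta<1$.

Suppose that $A\subseteq S$ omits $k$ nodes of $S$. Each omitted node lies in $s-1$ planted pairs, and no pair is counted more than twice. Thus $\Lambda_S-\Lambda_A$ is a sum over at least $k(s-1)/2$ independent planted pairs, and

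$$
\mathbb E_S\,e^{r(\Lambda_A-\Lambda_S)}\le e^{-(1-\eta)rku}. \tag{12}
$$

**Step 3 (competing candidates).** For such an $A$ with $k\ge1$, let $E_A$ be the event that some candidate $T$ with $T\cap S=A$ has $\Lambda_T\ge\Lambda_S$. At most $N^k$ candidates have this intersection.

For each of them, every pair inside $T$ but not inside $A$ has an endpoint outside $S$. These are background pairs, independent of the induced graph $G[S]$, so Eq. (4) gives $\mathbb E_S[e^{\Lambda_T}\mid G[S]]=e^{\Lambda_A}$. By Markov's inequality and a union bound,

$$
\mathbb P_S(E_A\mid G[S])\le N^ke^{\Lambda_A-\Lambda_S}. \tag{13}
$$

A probability is at most its own $r$th power. We may therefore raise the right side to the power $r$ and then average. Equations (10) and (12) give

$$
\mathbb P_S(E_A)\le N^{rk}e^{-(1-\eta)rku}\le x^k. \tag{14}
$$

The same two equations, with $A=\varnothing$, give $\mathbb P_S(\Lambda_S\le t_N)\le e^{rt_N}\,\mathbb E_Se^{-r\Lambda_S}\le x^s$.

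**Conclusion.** Summing over the proper subsets $A$ of $S$,

$$
\mathbb P_S(\mathcal G_S^{\,c})\le x^s+\sum_{k=1}^s\binom skx^k=x^s+(1+x)^s-1. \tag{15}
$$

Here $x=\exp[-4\eta^2(s-1)(D/\beta)^2]$. By Eq. (4), $\beta/D=(1+\gamma/D)/c$. This ratio is bounded, because $c\ge\delta$, $\gamma\le\ln(1/\delta)$, and $D\ge2\delta^2$. Hence $x=e^{-\Omega(s)}$, and the right side of Eq. (15) is $O(sx)=e^{-\Omega(s)}$. With Step 1, this proves part (b). ∎

## IV. Comparison with existing proofs

The table shows what replaces each part of the original argument.

| Task | Reference [1] | This proof |
|---|---|---|
| Converse | Auxiliary radius, data processing, convexity of the divergence, asymptotic volume of a ball | Binomial theorem and Jensen's inequality |
| Excluding competitors | Intermediate density, distance cutoff, two families of tail bounds, two asymptotic sums | One conditional Markov bound, summed exactly |
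| Passing the threshold | Variance estimate and Chebyshev's inequality | The case $A=\varnothing$ of Eq. (12) |
| MDL acceptance | Law of large numbers for the gain | The pointwise bound $\operatorname{gain}(S)\ge\Lambda_S$ |
| Guarantee | $o(s)$ errors in expectation | No errors, with probability $1-e^{-\Omega(s)}$ |

The first two rows also describe the savings over the corresponding arguments of Refs. [2, 4], although those papers treat more general edge distributions. In all three earlier proofs, the intermediate level keeps a rare shortage of edges inside $S$ from being charged once for every competitor. The power $r$ does the same job within a single inequality.

## V. Conclusion

We have proved the detectability limit of Ref. [1], and its attainment by both estimators, under the original hypotheses and with a stronger recovery guarantee. The bounds on the densities enter only through Eq. (10) and the final estimate of $x$. The appendix, which is not needed for the theorem, shows that for reliability they can be replaced by the single necessary condition $cs\to\infty$. As in Ref. [1], the results concern exhaustive search for one interaction of known size.

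## Appendix: Arbitrary densities

Hajek, Wu, and Xu [2] observed that planted nodes with no planted edges can prevent recovery even when $I_s$ is large. A different choice of $r$ shows that this is the only obstruction above the boundary.

**Proposition 3.** Let $0<\rho<c<1$ be arbitrary, with $I_s>(1+\epsilon)\ell$ for a fixed $\epsilon>0$. If $cs\to\infty$, the scan and the MDL criterion are reliable. Otherwise, no estimator is reliable.

**Step 1 (the exponent).** Let $M=\ln(c/\rho)$, the largest value of $X_{ij}$, and let $\phi(y)=e^{-y}-1+y$. We use the standard Bernstein-type comparison

$$
\phi(ry)\le r^2(1+M)\,\phi(y)\qquad(0<r\le1,\ y\le M).
$$

For $y\le0$ it follows term by term from the power series. For $y\ge0$ it follows from $\phi(ry)\le r^2y^2/2$ and $y^2/2\le(1+y)\phi(y)$. The last inequality holds because the difference vanishes at zero and has derivative $y(1-e^{-y})\ge0$.

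On a planted pair $\mathbb E\,\phi(X_{ij})=D$, so $\mathbb E\,e^{-rX_{ij}}\le1-rD+r^2(1+M)D$. Equations (11) and (12) therefore hold with $r=\eta/(1+M)$.

Now suppose that $cs\to\infty$. Since $(1-c)\ln(1-c)\ge-c$, we have $D\ge cM-c$. Together with $u>b\to\infty$, this gives

$$
\frac{1+M}{u}\le\frac2u+\frac{2}{c(s-1)}\to0 .
$$

Hence $x=e^{-\eta ru}\to0$.

**Step 2 (recovery).** In Eq. (13), replace the count $N^k$ by $\binom Nk\le e^{s+kb}$, a consequence of Eq. (8). Since $b\le(1-2\eta)u$, we obtain $\mathbb P_S(E_A)\le e^sx^k$. The bound $\mathbb P_S(\Lambda_S\le t_N)\le x^s$ is unchanged.

Fix $\zeta\in(0,1)$. Outside an event of probability at most $x^s+(2e)^sx^{\zeta s}\to0$, we have $\Lambda_S>t_N$, and every densest candidate misses fewer than $\zeta s$ nodes of $S$. As in Sec. II C, $S$ is then admissible, so both estimators output a densest candidate and $|\hat S\triangle S|/s<2\zeta$. Since $\zeta$ is arbitrary, the expected normalized error vanishes. The false detection bounds used no assumption on the densities, so both estimators are reliable.

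**Step 3 (necessity).** Let $|B|=s-1$ and $v\notin B$, and let $\mathbb P_B$ be the model planted on $B$. Every graph with no edge from $v$ to $B$ satisfies $\mathbb P_{B\cup\{v\}}(G)\le\mathbb P_B(G)$. Therefore

$$
\mathbb P_{B\cup\{v\}}(v\notin\hat S)\ge(1-c)^{s-1}-\mathbb P_B(v\in\hat S).
$$

Averaging over $B$ and $v$, and using $|\hat S|\le s$, gives

$$
\max_S\frac{\mathbb E_S|\hat S\triangle S|}{s}\ge(1-c)^{s-1}-\frac{s}{N-s+1}.
$$

The right side has a positive lower limit along any subsequence on which $cs$ is bounded. ∎
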